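# A Short Proof of the Concatenation Theorem for Learning Task Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The task tree (TAT) model of Han and Zhang is trained by repeatedly fitting a non-increasing sequence in least squares. Their solver rests on a concatenation theorem: if two adjacent blocks have constant optimal fits in the wrong order, then their union has a constant optimal fit. We prove this theorem at full strength in one paragraph. The sum of squared deviations over the union splits into three terms, and subtracting a non-increasing sequence from the data cannot decrease any of them. The proof needs no induction, perturbation argument or optimality certificate. We also examine the statistical theorem for the TAT model. Its assumption cannot hold as printed, and its bounds can fail when the assumption is imposed only at the true parameter. We give a short proof of a corrected version, which yields the printed bounds under three explicit extra conditions.

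**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; G.1.6 [**Numerical Analysis**]: Optimization

**Keywords**

Multi-Task Learning, Isotonic Regression, Pool Adjacent Violators

## 1. INTRODUCTION

Multi-task learning fits several related predictors together. In the TAT model of Han and Zhang [9], the relations among tasks form a tree, encoded by requiring differences between tasks to shrink from each layer to the next. Enforcing this requirement leads to isotonic regression, which they solve by a form of the pool-adjacent-violators (PAV) algorithm [1]. The lemmas of [9] build up to its concatenation theorem (Theorem 1), from which the correctness of the solver (Theorem 2) follows. We take this pair as the main result of [9].

Earlier justifications of pooling are broadly of two kinds. Arguments of the first kind modify a candidate solution step by step until it is constant on the pooled block [4, 9]. They need auxiliary results on blocks with a constrained endpoint. Arguments of the second kind introduce a certificate, such as a convex minorant, a dual solution or the omnigap [2, 3, 7, 10]. They show that the algorithm produces the certificate and that the certificate implies optimality.

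In this paper, we compare objective values directly. Adding a constant to a non-increasing sequence keeps it non-increasing, so the optimality of a constant fit is a statement about the variance of the residual. The formula for the variance of two merged groups then proves the concatenation theorem term by term. The complete argument is Appendix A.

The remaining theorem of [9], Theorem 3, gives statistical bounds. We show that it is vacuous when read literally and false under the natural non-vacuous reading. For that theorem, what we prove is therefore a correction of the printed statement. None of our proofs uses a result of [9].

**Table 1: Notations**

| Notation | Description |
|---|---|
| $A,B$ | Blocks, i.e., non-empty intervals of indices. |
| $\mu_B(\mathbf x)$ | The mean of the entries $x_h$, $h\in B$. |
| $V_B(\mathbf x)$ | $\sum_{h\in B}(x_h-\mu_B(\mathbf x))^2$. |
| $\mathbf 1_n$ | The sequence of $n$ ones. |
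| $\bowtie$ | Concatenation of sequences. |
| $P(\mathbf W)$ | $\sum_{i<j}\lVert\mathbf w_i-\mathbf w_j\rVert_2$, where the $\mathbf w_i$ are the columns of $\mathbf W$. |
| $P_E(\mathbf W)$ | The same sum restricted to the pairs in $E$. |
| $\mathbf W^D$ | The columns of $\mathbf W$ with indices in $D$. |

## 2. THE TAT MODEL

Table 1 collects our notation. There are $m\ge2$ tasks, and task $i$ has data $\mathbf X_i\in\mathbb R^{n\times d}$ and labels $\mathbf y_i\in\mathbb R^n$. The parameter matrix is a sum $\mathbf W=\sum_{h=1}^H\mathbf W_h\in\mathbb R^{d\times m}$ of $H\ge2$ layers. With the loss $\mathcal L(\mathbf W)=\frac1{mn}\sum_i\|\mathbf y_i-\mathbf X_i\mathbf w_i\|_2^2$ and parameters $0<\lambda_1\le\dots\le\lambda_H$, the model is

$$\min\ \mathcal L(\mathbf W)+\sum_{h}\lambda_hP(\mathbf W_h)\quad\text{s.t. }|\mathbf w_{h-1,i}-\mathbf w_{h-1,j}|\succeq|\mathbf w_{h,i}-\mathbf w_{h,j}|,\ \ h\ge2,\ i<j, \tag{1}$$

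where absolute values and inequalities are taken entrywise.

## 3. OPTIMIZATION PROCEDURE

### 3.1 Concatenating Two Blocks

The procedure of [9] handles the constraints in problem (1) through instances of

$$\min_{\mathbf q}\ \sum_h(q_h-u_h)^2\quad\text{s.t. }q_1\ge q_2\ge\cdots, \tag{2}$$

which is problem (17) there. We allow $\mathbf u$ to be any finite real sequence. The objective is strictly convex and the feasible set is convex, so there is at most one optimal solution.

**THEOREM 1** (Theorem 1 of [9]). *Suppose that problem (2) has the optimal solution $a\mathbf 1_l$ for the input $(u_1,\dots,u_l)$ and the optimal solution $b\mathbf 1_{n-l}$ for the input $(u_{l+1},\dots,u_n)$. Then its optimal solution for $(u_1,\dots,u_n)$ is*

1. *$a\mathbf 1_l\bowtie b\mathbf 1_{n-l}$, if $a\ge b$;*
2. *$\big(\frac1n\sum_{h=1}^nu_h\big)\mathbf 1_n$, if $a\le b$.*

The idea behind the second statement is as follows. Subtracting a non-increasing sequence from $\mathbf u$ cannot reduce the variance within either block, because a constant is already optimal there. Nor can it reduce the gap between the blocks, because it subtracts at least as much from the lower block as from the higher one.

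### 3.2 Solving Problem (2)

Algorithm 1 restates Algorithm 3 of [9]. The mean of a block $B$ refers to $\mu_B(\mathbf u)$.

**Algorithm 1** Pooling with a stack.

```
Input: u = (u_1, ..., u_H).
1: Cut the indices into consecutive blocks on which u is non-decreasing.
2: for each block, from left to right, do
3:     Push the block onto the stack.
4:     while the top block has a larger mean than a block directly below it do
5:         Replace these two blocks by their union.
6: Output the sequence that equals, on each block in the stack, its mean.
```

**THEOREM 2** (Theorem 2 of [9]). *Algorithm 1 returns the optimal solution of problem (2) on every input.*

There are at most $H-1$ merges. Storing the sum and length of each block therefore gives running time $O(H)$.

## 4. THEORETICAL ANALYSIS

We now turn to Theorem 3 of [9]. Its proof was placed on an external web page, which we have not seen, so our comments concern the statement only.

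Let $\mathbf y_i=\mathbf X_i\mathbf w_i^*+\boldsymbol\epsilon_i$, with fixed $\mathbf X_i$ and independent $\mathcal N(0,\sigma^2)$ noise entries. The true matrix $\mathbf W^*=\sum_h\mathbf W_h^*$ has layers that are feasible for problem (1). For a global minimizer $(\hat{\mathbf W}_h)_h$ with sum $\hat{\mathbf W}$, put

$$\boldsymbol\Delta_h=\hat{\mathbf W}_h-\mathbf W_h^*,\qquad\boldsymbol\Delta=\sum_h\boldsymbol\Delta_h,\qquad R=\Big(\frac1{mn}\sum_i\|\mathbf X_i(\hat{\mathbf w}_i-\mathbf w_i^*)\|_2^2\Big)^{1/2}.$$

Let $E_h$ be the set of pairs $i<j$ with $\mathbf w_{h,i}^*\ne\mathbf w_{h,j}^*$. Let $D_h$ contain the first index of each class of equal columns of $\mathbf W_h^*$.

The assumption in [9] asks for a positive constant $\beta_h$ equal to the minimum of $R/\|\boldsymbol\Delta_h^{D_h}\|_F$ when the true layers are replaced by arbitrary ones. No such constant exists. Adding the all-ones matrix to layer $h$ of the minimizer and subtracting it from another layer makes the ratio zero, and even preserves feasibility. Read literally, the theorem is thus true but vacuous. We instead impose its three relations only at the true parameter, and we allow inequalities.

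**ASSUMPTION 1.** *For each $h$, the numbers $\beta_h>0$ and $\theta_h,\gamma_h\ge1$, which may depend on the data, satisfy*

$$\beta_h\|\boldsymbol\Delta_h^{D_h}\|_F\le R,\qquad\|\boldsymbol\Delta_h\|_F\le\theta_h\|\boldsymbol\Delta_h^{D_h}\|_F,\qquad P(\boldsymbol\Delta_h)\le\gamma_hP_{E_h}(\boldsymbol\Delta_h).$$

Fix $\delta>0$ and define

$$s=(m-1)\sqrt d,\qquad\mathcal C=\sum_h\frac{\lambda_h(\theta_h+1)}{\beta_h},\qquad p=1-e^{-\delta/2}\Big(1+\frac\delta{dm}\Big)^{dm/2}>0.$$

Call a threshold $t$ *valid for layer $h$* if the following implication holds. If $\|\mathbf w_{h,i}^*-\mathbf w_{h,j}^*\|_2>2t$ for all $(i,j)\in E_h$, then $E_h$ consists exactly of the pairs with $\|\hat{\mathbf w}_{h,i}-\hat{\mathbf w}_{h,j}\|_2>t$.

In this notation, Theorem 3 of [9] assumes

$$\lambda_1\ge\frac{2\sigma\sqrt{dm+\delta}}{mns} \tag{3}$$

and concludes that, with probability at least $p$:

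- **(a)** $R\le s\mathcal C$;
- **(b)** $\|\boldsymbol\Delta_h\|_F\le\theta_hs\mathcal C/\beta_h$;
- **(c)** $P(\boldsymbol\Delta_h)\le t_h$, where $t_h=\gamma_hs^2\mathcal C/\beta_h$;
- **(d)** $t_h$ is valid for layer $h$.

Our analysis begins by removing the non-convex constraints.

**LEMMA 1.** *Problem (1) has the same optimal value as the unconstrained minimization of the convex function $G=\mathcal L+\lambda_1P$, and $\hat{\mathbf W}$ minimizes $G$. If $\lambda_h>\lambda_1$, then all columns of $\hat{\mathbf W}_h$ are equal.*

**THEOREM 3.** *Let $\kappa=m\sqrt{(m-1)/2}$ and*

$$\rho=\sigma\sqrt{\frac{dm+\delta}{mn}}+\frac{\kappa\lambda_1}2\sum_h\frac{\theta_h}{\beta_h}.$$

*With probability at least $p$, the following holds for every global minimizer, all constants satisfying Assumption 1, and all $h$:*

$$R\le\rho,\qquad\|\boldsymbol\Delta_h\|_F\le\frac{\theta_h\rho}{\beta_h},\qquad P(\boldsymbol\Delta_h)\le\frac{\kappa\theta_h\rho}{\beta_h},$$

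*and every $t\ge\sqrt2\,\theta_h\rho/\beta_h$ is valid for layer $h$.*

Theorem 3 needs neither Eq. (3) nor the constants $\gamma_h$. It gives the printed bounds as follows.

**COROLLARY 1.** *Assume Eq. (3). On the event of Theorem 3, conclusions (a) and (b) hold if*

$$\text{(C1)}\ \ \min_h\beta_h\le2/\sqrt{mn}\qquad\text{and}\qquad\text{(C2)}\ \ m\le8d-2.$$

*Conclusions (c) and (d) then hold for each layer that also satisfies* (C3) $\gamma_hs\ge\kappa\theta_h$.

Condition (C1) restricts the scale of the data, and (C2) holds for every dataset used in [9]. Section 6 shows that none of the three conditions can simply be deleted.

Lemma 1 also limits what any recovery result for global minimizers can say. With strictly increasing $\lambda_h$, these minimizers fuse all tasks in every layer above the first. This observation does not apply to other points at which a local solver may stop.

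## 5. RELATED WORK

The PAV algorithm goes back to Ayer et al. [1], and Grotzinger and Witzgall [7] gave a linear-time implementation. Theorems 1 and 2 are thus classical in substance, and our contribution to them is the proof of Theorem 1. The deduction of Theorem 2 is the usual loop invariant, as in [4, 9].

The proof of Theorem 1 in [9] is prepared by two lemmas, one on monotone inputs and one on flattening a sequence that lies to one side of the optimal constant. It then locates the two entries at the junction and flattens each half. Brümmer and du Preez [4, Theorem 10] had earlier proved the analogous statement for proper scoring rules. They use inequalities for prefix and suffix means, two lemmas on constrained blocks, and three cases. Appendix A needs none of these steps.

The shortest earlier proofs that we know address the correctness of PAV. A textbook argument (see [2]) shows that adjacent violators are tied at the optimum, contracts them to one weighted point, and inducts over weighted problems. Dual arguments [3, 7] maintain signs of partial sums of residuals and invoke optimality conditions. Hu, Tian and Yang [10] replace the dual solution by the omnigap, a correlation between the residual and a test sequence. To obtain Theorem 1 from a certificate, one must pass from optimality to the certificate, show that merging preserves it, and pass back. In our proof, merging preserves optimality itself, so both translations disappear.

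Of these, [10] is closest to our argument, since the linear term in our variance inequality is such a correlation. The results of [4, 10] cover more losses, whereas we use the square loss of problem (2). The variance identity is the standard two-group analysis of variance, also used for merging sample variances [6]. We do not know of an earlier proof of Theorem 1 that compares its three terms.

The proof of Theorem 3 combines the basic-inequality method for penalized least squares [5] with a standard chi-square bound. The assumption in [9] is modeled on restricted eigenvalue conditions [11], and a similar one appears in [8].

## 6. COUNTEREXAMPLES

In all examples $d=n=1$, $\mathbf X_i=x_i>0$, $\lambda_h=2^{h-1}\lambda$, and $\mathbf W_h^*=\mathbf 0$ for $h\ge2$. Define row vectors $\mathbf g$ and $\mathbf e$ by

$$g_i=2i-m-1,\qquad x_ie_i=\epsilon_i-\frac{m\lambda}{2x_i}g_i.$$

The gradient of $P$ at a strictly increasing vector is $\mathbf g$. Hence, whenever $\mathbf W^*+\mathbf e$ is strictly increasing, it is a stationary point of $G$ and therefore a minimizer. By Lemma 1, any decomposition of it with constant upper layers is then a global minimizer of problem (1), with $\boldsymbol\Delta=\mathbf e$.

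We choose the constants so that Assumption 1 holds with equalities, as in [9], taking $\gamma_h=1$ when both sides vanish. In each example, the probability of the conclusion in question can be made arbitrarily small while $p$ stays fixed.

### 6.1 Conditions (C1) and (C2)

Take $H=2$, all $x_i=x$, and $\mathbf W_1^*=(K,2K,\dots,mK)$. Since $\mathbf e$ does not depend on $K$, the required ordering holds with probability tending to one as $K\to\infty$. We choose $K$ last.

Let $\boldsymbol\Delta_2$ be a constant vector of norm $\|\mathbf e\|_2/3$, and let $\boldsymbol\Delta_1=\mathbf e-\boldsymbol\Delta_2$. Then $R=x\|\mathbf e\|_2/\sqrt m$ and

$$\mathcal C\le\frac2R\sum_h\lambda_h\|\boldsymbol\Delta_h\|_F\le\frac{4\lambda\|\mathbf e\|_2}R=\frac{4\lambda\sqrt m}x.$$

So (a) would imply

$$\Big\|\boldsymbol\epsilon-\frac{m\lambda}{2x}\mathbf g\Big\|_2\le\frac{4\lambda m(m-1)}x. \tag{4}$$

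First take $m=2$, so that (C2) holds, and fix $\sigma,\lambda>0$ satisfying Eq. (3). As $x\to\infty$, the left side of Eq. (4) tends to $\|\boldsymbol\epsilon\|_2$, which is almost surely positive, while the right side tends to zero. Thus (C1) cannot be deleted.

Next take $x=\lambda=1$ and $m=200$, and let $\sigma\to0$, so that Eq. (3) eventually holds. Condition (C1) holds because $\beta_1=R/\|\boldsymbol\Delta_1\|_F\le3/(2\sqrt m)$. In the limit, Eq. (4) requires $\|\mathbf g\|_2\le8(m-1)=1592$. But $\|\mathbf g\|_2=\sqrt{m(m^2-1)/3}>1632$. Thus (C2) cannot be deleted.

### 6.2 Condition (C3)

Take $m=4$, $H=3$, $\lambda=1$, $(x_i)=(x,1,x,x)$ and $\mathbf W_1^*=(0,0,3,4)$, so that $D_1=\{1,3,4\}$. Set $\boldsymbol\Delta_1=\mathbf e$ and $\boldsymbol\Delta_2=-\boldsymbol\Delta_3=(2,2,2,2)$. As $\sigma\to0$ and $x\to\infty$, we have in probability

$$\mathbf e\to(0,2,0,0),\quad R\to1,\quad\beta_1\to\infty,\quad\theta_1/\beta_1\to2,\quad\gamma_1\to\tfrac32,\quad\beta_2=\beta_3\to\tfrac12,$$

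while $\theta_2=\theta_3=2$. The required ordering, Eq. (3), (C1) and (C2) therefore all hold with probability tending to one.

Since $\mathcal C$ has a finite limit, $t_1\to0$. However, $P(\boldsymbol\Delta_1)\to6$, so (c) fails. The nonzero true gaps are at least $1$, yet the truly fused pair $(1,2)$ has estimated distance tending to $2$. So (d) fails as well.

## 7. CONCLUSION AND FUTURE WORK

The concatenation theorem of Han and Zhang follows from a termwise comparison in one variance identity, and the correctness of their solver follows from it by induction. Their statistical theorem needs a correction, which a reduction to a convex problem supplies. That reduction suggests looking for a modified penalty whose global minimizers retain non-trivial upper layers.

## APPENDIX

## A. PROOF OF THEOREM 1

We first record the variance identity. For any block $B$ and real $c$, expanding the square gives

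$$\sum_{h\in B}(x_h-c)^2=V_B(\mathbf x)+|B|\,(\mu_B(\mathbf x)-c)^2.$$

So the best constant fit is the mean, and its cost is $V_B(\mathbf x)$. Let $A=\{1,\dots,l\}$ and $B=\{l+1,\dots,n\}$. Adding the formulas for $A$ and $B$ at the overall mean $c=\frac ln\mu_A(\mathbf x)+\frac{n-l}n\mu_B(\mathbf x)$ gives

$$V_{A\cup B}(\mathbf x)=V_A(\mathbf x)+V_B(\mathbf x)+\frac{l(n-l)}n\big(\mu_B(\mathbf x)-\mu_A(\mathbf x)\big)^2. \tag{5}$$

*Proof.* If $a\ge b$, the concatenated solution is feasible and minimizes the cost on each block, so it is optimal.

Let $a\le b$, and let $\mathbf q$ be any non-increasing sequence. Being optimal constants, $a$ and $b$ are the means of $\mathbf u$ on $A$ and $B$. On $A$, the optimal cost is therefore $V_A(\mathbf u)$, while $V_A(\mathbf u-\mathbf q)$ is the cost of the feasible sequence $\mathbf q+\mu_A(\mathbf u-\mathbf q)\mathbf 1$. The same holds on $B$. Together with $\mu_A(\mathbf q)\ge\mu_B(\mathbf q)$, this gives

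$$V_A(\mathbf u-\mathbf q)\ge V_A(\mathbf u),\qquad V_B(\mathbf u-\mathbf q)\ge V_B(\mathbf u),\qquad\mu_B(\mathbf u-\mathbf q)-\mu_A(\mathbf u-\mathbf q)\ge b-a\ge0.$$

Comparing the three terms of Eq. (5), we obtain

$$\|\mathbf u-\mathbf q\|_2^2\ \ge\ V_{A\cup B}(\mathbf u-\mathbf q)\ \ge\ V_{A\cup B}(\mathbf u).$$

The right side is the cost of the constant sequence equal to the overall mean, which is therefore optimal. ■

## B. PROOF OF THEOREM 2

*Proof.* Call a block *flat* if its optimal solution is constant. Singletons are flat. By Theorem 1, the union of two adjacent flat blocks is flat whenever the left mean is at most the right mean. Each block in step 1 arises from such unions by appending one entry at a time, and step 5 performs only such unions. So every block in the stack is flat.

During the inner loop, only the top two blocks can be out of order, and the loop ends when they are not. The output is therefore non-increasing. Any feasible sequence restricts to a feasible sequence on each final block, where by flatness it costs at least as much as the output. Summing over the blocks proves optimality. ■

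## C. PROOF OF LEMMA 1

*Proof.* Let $v$ be the optimal value of problem (1). For every $\mathbf W$, the layers $(\mathbf W,\mathbf 0,\dots,\mathbf 0)$ are feasible and have objective value $G(\mathbf W)$. The triangle inequality gives $P(\hat{\mathbf W})\le\sum_hP(\hat{\mathbf W}_h)$. Hence

$$G(\hat{\mathbf W})+\sum_h(\lambda_h-\lambda_1)P(\hat{\mathbf W}_h)\le v\le G(\mathbf W).$$

The summands are non-negative, so $\hat{\mathbf W}$ minimizes $G$. Taking $\mathbf W=\hat{\mathbf W}$ shows that every summand vanishes and that $v=G(\hat{\mathbf W})$. ■

## D. PROOF OF THEOREM 3

*Proof.* Stack the vectors $\mathbf X_i(\hat{\mathbf w}_i-\mathbf w_i^*)$ into $\mathbf z$, so that $\|\mathbf z\|_2=\sqrt{mn}\,R$, and stack the noise into $\boldsymbol\epsilon$. Let $\Pi$ be the orthogonal projection onto the range of $\mathrm{diag}(\mathbf X_1,\dots,\mathbf X_m)$, which contains $\mathbf z$.

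The variable $\xi=\|\Pi\boldsymbol\epsilon\|_2^2/\sigma^2$ is chi-square with at most $k=dm$ degrees of freedom. Markov's inequality for $e^{\tau\xi}$, with $2\tau=\delta/(k+\delta)$, gives

$$\Pr(\xi>k+\delta)\le e^{-\tau(k+\delta)}(1-2\tau)^{-k/2}=1-p.$$

We work on the event $\xi\le k+\delta$, which depends neither on the minimizer nor on the constants.

For any $\mathbf M\in\mathbb R^{d\times m}$, the Cauchy–Schwarz inequality gives

$$P(\mathbf M)^2\le\binom m2\sum_{i<j}\|\mathbf m_i-\mathbf m_j\|_2^2=\binom m2\Big(m\|\mathbf M\|_F^2-\Big\|\sum_i\mathbf m_i\Big\|_2^2\Big)\le\kappa^2\|\mathbf M\|_F^2.$$

With Assumption 1, this yields

$$\|\boldsymbol\Delta_h\|_F\le\theta_hR/\beta_h,\qquad P(\boldsymbol\Delta_h)\le\kappa\theta_hR/\beta_h. \tag{6}$$

By Lemma 1 and the triangle inequality, for every $\eta>0$,

$$0\le G(\hat{\mathbf W}-\eta\boldsymbol\Delta)-G(\hat{\mathbf W})\le\frac{2\eta}{mn}\langle\boldsymbol\epsilon-\mathbf z,\mathbf z\rangle+\eta^2R^2+\eta\lambda_1P(\boldsymbol\Delta).$$

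Divide by $2\eta$ and let $\eta\to0$. Using the Cauchy–Schwarz inequality and Eq. (6), we get

$$R^2\le\frac{\langle\Pi\boldsymbol\epsilon,\mathbf z\rangle}{mn}+\frac{\lambda_1}2\sum_hP(\boldsymbol\Delta_h)\le\rho R.$$

So $R\le\rho$, and Eq. (6) gives the other two bounds.

Finally, any two columns of $\boldsymbol\Delta_h$ differ in norm by at most $\sqrt2\|\boldsymbol\Delta_h\|_F\le t$. Each estimated distance in layer $h$ is thus within $t$ of the true distance. It is at most $t$ when the true distance is zero, and it exceeds $t$ when the true distance exceeds $2t$. Hence $t$ is valid. ■

## E. PROOF OF COROLLARY 1

*Proof.* By Eq. (3) and (C1), the first term of $\rho$ is at most $\lambda_1s\sqrt{mn}/2\le s\sum_h\lambda_h/\beta_h$. By (C2), we have $m^2\le(m+2)(m-1)\le8d(m-1)$, so $\kappa\le2s$. The second term of $\rho$ is therefore at most $s\sum_h\lambda_h\theta_h/\beta_h$. Thus $\rho\le s\mathcal C$, which gives (a) and (b).

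Under (C3), we have $t_h\ge\kappa\theta_h\rho/\beta_h$. This gives (c), and since $\kappa\ge\sqrt2$, it also gives (d). ■

## References

[1] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26(4):641–647, 1955.

[2] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[3] M. J. Best and N. Chakravarti. Active set algorithms for isotonic regression; a unifying framework. *Mathematical Programming*, 47:425–439, 1990.

[4] N. Brümmer and J. du Preez. The PAV algorithm optimizes binary proper scoring rules. arXiv:1304.2331, 2013.

[5] P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[6] T. F. Chan, G. H. Golub, and R. J. LeVeque. Algorithms for computing the sample variance: Analysis and recommendations. *The American Statistician*, 37(3):242–247, 1983.

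[7] S. J. Grotzinger and C. Witzgall. Projections onto order simplexes. *Applied Mathematics and Optimization*, 12:247–270, 1984.

[8] L. Han and Y. Zhang. Learning multi-level task groups in multi-task learning. In *AAAI*, 2015.

[9] L. Han and Y. Zhang. Learning tree structure in multi-task learning. In *KDD*, 2015.

[10] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. In *STOC*, 2025. arXiv:2411.13083.

[11] K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer. Taking advantage of sparsity in multi-task learning. In *COLT*, 2009.
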